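# SDBEK: Sparsity-Guided Double Block Extended Kaczmarz Algorithm with Lower Bounds for Every Block Selection Rule and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The RGDBEK algorithm of Panchal and Behera projects onto a fraction $\eta$ of the columns and rows of a sparse matrix. Its stated guarantee is of order $\kappa^2$ iterations per digit, where $\kappa$ is the condition number. This paper studies how far any choice of blocks can reduce that count. We attach a parameter $\Gamma$ to each sparsity graph and block size. For every graph, we construct a system on which every sequence of column blocks needs $\Omega((\kappa^2-1)\Gamma\ln(1/\varepsilon))$ projections to reduce the squared error of the column iteration by a factor $\varepsilon$. Conversely, on graphs of degree at most $\Delta$, a sampling law that ignores the residuals and the matrix entries needs $O((1/\eta+\sqrt\Delta\,\kappa^2\Gamma)\ln(1/\varepsilon))$ projections. For bounded degree and $\kappa\ge2$, the two bounds have the same order whenever $\kappa^2\Gamma\ge1/\eta$. Both also hold for ordinary block Kaczmarz on consistent systems. For fixed $\eta\le1/2$, the parameter $\Gamma$ has order $1$ on expanders, $n^{-2/d}$ on $d$-dimensional grids with $n$ vertices, and $1/\log^2 n$ on complete binary trees. We also show that the parallel RGDBEK scheme with $P$ processes can need $\Omega(P\kappa^2)$ iterations under every selection rule.

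## 1 Introduction

Consider a large sparse linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1}$$

Write $x^\star=A^\dagger b$ and $\mathbf r=b-Ax^\star$. Norms are Euclidean or spectral, $\sigma_{\min}$ is the smallest nonzero singular value, and $\kappa(A)=\|A\|/\sigma_{\min}(A)$.

The *Kaczmarz algorithm* treats (1) one equation at a time. Strohmer and Vershynin [2] proved linear convergence of the *Randomized Kaczmarz (RK)* method. Zouzias and Freris [3] handled inconsistent data with the *Randomized Extended Kaczmarz (REK)* method. Needell and Tropp [4] analyzed random blocks of rows, and Needell et al. [5] used blocks of both rows and columns. Starting from $x_0=0$ and $z_0=b$, the double block iteration is

$$z_{k+1}=z_k-P_{\mathcal U_k}z_k,\qquad x_{k+1}=x_k+(A^{\mathcal J_k})^\dagger\big(b^{\mathcal J_k}-z_{k+1}^{\mathcal J_k}-A^{\mathcal J_k}x_k\big). \tag{2}$$

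Here $A_{\mathcal U}$ is a block of columns, $A^{\mathcal J}$ is a block of rows, and $P_{\mathcal U}=A_{\mathcal U}A_{\mathcal U}^\dagger$.

Panchal and Behera [1] proposed the *Randomized Greedy Double Block Extended Kaczmarz (RGDBEK)* algorithm, which draws $\eta n$ columns and $\eta m$ rows with residual-dependent probabilities. They state the contraction factor $1-\mu^{-1}\kappa(A)^{-2}$. Their constant $\mu$ always equals $1$, so for $A=I$ the statement cannot hold literally. Uniform sampling gives a valid benchmark of the same order. For $e\in\operatorname{range}(A)$,

$$\mathbb E\|P_{\mathcal U}e\|^2\ge\frac{\mathbb E\|A_{\mathcal U}^\top e\|^2}{\|A\|^2}\ge\frac{\eta}{\kappa(A)^2}\|e\|^2. \tag{3}$$

Several lines of work improve on (3). Dereziński et al. [6] exploit outlying singular values. The closest work that exploits sparsity concerns *overlapping Schwarz methods*. Dryja and Widlund [7] quantified the effect of overlap for elliptic problems, and Griebel and Oswald [8] analyzed greedy and random orderings of a given splitting. Shin et al. [9] bounded the rate for positive definite systems on graphs in terms of the overlap. These results analyze a prescribed decomposition. The lower bounds in [10, 11] likewise concern particular rules, namely fixed partitions and cyclic sweeps. To our knowledge, the best iteration count over all selection rules has not been determined for a given sparsity graph.

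The contributions of this paper are as follows.

1. We give a lower bound for the column iteration that holds for every graph, every block size and every accuracy. It applies even when the whole sequence of blocks is chosen with knowledge of $x^\star$ (Theorem 3.3).
2. We propose the *Sparsity-Guided Double Block Extended Kaczmarz (SDBEK)* algorithm (Theorem 2.4). On bounded-degree graphs its column iteration is worst-case optimal up to a constant, either at fixed accuracy or for sufficiently large $\kappa$ (Corollary 3.4).
3. We give a lower bound, proportional to the number of processes, for the parallel scheme of [1] (Theorem 4.1).
4. We evaluate the bounds on expanders, grids and trees. For bounded degree and fixed $\eta$, the optimal coefficient of $\kappa^2$ tends to zero exactly when deleting $o(n)$ vertices leaves components of size at most $\eta n$.

Section 2 presents the algorithm and Section 3 proves the main lower bound. Section 4 treats the parallel architecture, Section 5 gives applications, and Section 6 concludes.

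## 2 Proposed Algorithm

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with degrees at most $\Delta$, where $\Delta\ge2$. We say that $A$ *has column graph* $G$ if distinct non-adjacent columns have disjoint supports. A row graph of $A$ is a column graph of $A^\top$. Fix a block size $1\le s\le n$ and put $\eta=s/n$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

A *profile* is a random nonnegative $s$-sparse vector $\theta\in\mathbb R^n$ that takes finitely many values and satisfies $\mathbb E\theta=\mathbf 1$. Define its *roughness*, and the least possible roughness, by

$$R(\theta)=\max_{ij\in E}\mathbb E(\theta_i-\theta_j)^2,\qquad \Gamma=\Gamma(G,s)=\inf_\theta R(\theta), \tag{4}$$

with $R=0$ if there are no edges. The indicator of a uniform block, divided by $\eta$, shows that $\Gamma\le2/\eta$.

Lemma 2.3 turns smooth profiles into a law $p(G,s)$ on blocks of size at most $s$. SDBEK uses one such law for the columns and one for the rows.

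> **Algorithm 1: SDBEK Algorithm**
>
> **Input:** $A$, $b$, column graph $G_c$, row graph $G_r$, block sizes $s_c,s_r$.
>
> Set $x_0=0$ and $z_0=b$. For $k=0,1,\dots$:
> 1. Draw $\mathcal U_k\sim p(G_c,s_c)$ and $\mathcal J_k\sim p(G_r,s_r)$, independently of each other and of the past.
> 2. Compute $z_{k+1}$ and $x_{k+1}$ by (2).

**Remark 2.1.** Residual sampling does not find such blocks by itself. Let $2\le s\le n/2$. Let $A$ be block diagonal with $2\times2$ blocks, each having unit columns with inner product $c=(\kappa^2-1)/(\kappa^2+1)>0$. Then $\kappa(A)=\kappa$ and $\Gamma=0$. In each block, take $b$ nonzero and orthogonal to the first column. At every step, exactly one column of each pair has positive sampling weight. RGDBEK therefore performs alternating projections in each plane, and $\|z_k\|\ge c^k\|b\|$.

The convergence theorem rests on a Flattening Lemma and a Block Sampling Lemma. The first borrows the sorting device of Shmoys and Tardos [12].

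**Lemma 2.2 (Flattening lemma).** *For every profile $\theta$ there is a profile $\tilde\theta$ with $R(\tilde\theta)\le8R(\theta)$ and $\mathbb E\tilde\theta_i^2\le18/\eta$ for all $i$.*

*Proof.* Put $h_0=0$ and $h_l=2^{l+1}/\eta$ for $l\ge1$. Split $\theta$ entrywise into the layers
$$\theta^{(l)}=\min(\theta,h_{l+1})-\min(\theta,h_l),\qquad l\ge0.$$
For each value of $\theta$ and each nonzero layer, take the vector $2^{1-l}\theta^{(l)}$. Assign to it an interval whose length is $2^{l-1}$ times the probability of that value.

Lay these intervals consecutively on $[0,\infty)$ in order of nonincreasing support size. This defines a step function $f:[0,\infty)\to\mathbb R^n$, equal to zero after the last interval. Its values are $s$-sparse, with entries in $[0,8/\eta]$. For $ij\in E$,

$$\int f=\mathbf 1,\qquad \int f_i^2\le\frac8\eta,\qquad \int(f_i-f_j)^2\le2R(\theta),\qquad \int|\operatorname{supp}f|\le s. \tag{5}$$

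The first two relations are immediate. The third holds because the differences $\theta_i^{(l)}-\theta_j^{(l)}$ have a common sign and sum to $\theta_i-\theta_j$. In the fourth, layer $0$ contributes at most $s/2$, and the other layers contribute
$$\sum_i\mathbb E\sum_{l\ge1:\,h_l<\theta_i}2^{l-1}\le\sum_i\frac{\eta\,\mathbb E\theta_i}{2}=\frac s2 .$$

For $a=0,1,\dots$, let $X_a$ be the value of $f$ at an independent uniform point of $[a,a+1)$. Since the support size is nonincreasing,
$$\sum_{a\ge1}|\operatorname{supp}X_a|\le\int|\operatorname{supp}f|\le s.$$
Let $\tilde\theta$ equal $2X_0$ or $2\sum_{a\ge1}X_a$ according to an independent fair coin. Then $\tilde\theta$ is a profile. By independence, every linear functional $\ell$ satisfies
$$\mathbb E\,\ell(\tilde\theta)^2\le2\int\ell(f)^2+2\big(\ell(\mathbf 1)-\mathbb E\,\ell(X_0)\big)^2 .$$
For $\ell(x)=x_i-x_j$, the right side is at most $4\int\ell(f)^2\le8R(\theta)$. For $\ell(x)=x_i$ we have $0\le\mathbb E\,\ell(X_0)\le1$, so it is at most $16/\eta+2\le18/\eta$. ∎

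The next proof combines the second-moment calculation used in coordinate descent [13] with the IMS localization identity [14].

**Lemma 2.3 (Block sampling lemma).** *There is a law $p(G,s)$ on blocks $\mathcal U$ of size at most $s$ with the following property. Let $A$ have column graph $G$ and $\kappa(A)\le\kappa$. For $e\in\operatorname{range}(A)$ and $\alpha\ge0$,*
$$\mathbb E\min_{u}\Big(\|e-A_{\mathcal U}u\|^2+\alpha\|A\|^2\|u\|^2\Big)\le\Big(1-\frac1{H_\alpha}\Big)\|e\|^2,\qquad H_\alpha=\frac{36+18\alpha\kappa^2}{\eta}+4\sqrt\Delta\,\kappa^2\Gamma .$$

*Proof.* Take a profile of roughness $R$, flatten it to $\tilde\theta$, and let $\mathcal U=\operatorname{supp}\tilde\theta$. We prove the inequality with $R$ in place of $\Gamma$. The lemma then follows by letting $R\to\Gamma$, because the laws on blocks form a compact simplex.

Put $M=18/\eta$, $m_i=\mathbb E\tilde\theta_i^2\le M$ and $\chi_i=\sqrt{2M-m_i}$. The function $x\mapsto\sqrt{2M-x^2}$ is 1-Lipschitz on $[0,\sqrt M]$, so
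$$(\chi_i-\chi_j)^2\le(\sqrt{m_i}-\sqrt{m_j})^2\le\mathbb E(\tilde\theta_i-\tilde\theta_j)^2 .$$
Hence $D_{ij}:=\mathbb E(\tilde\theta_i-\tilde\theta_j)^2+(\chi_i-\chi_j)^2$ is at most $16R$ on edges. For all $i,j$,
$$\mathbb E\tilde\theta_i\tilde\theta_j+\chi_i\chi_j=2M-\tfrac12D_{ij}.$$

Let $K=A^\top A$. The matrix $K-\frac12\|A\|^2I$ has norm at most $\frac12\|A\|^2$, and each row has at most $\Delta$ nonzero off-diagonal entries. Thus $\sum_{j\ne i}|K_{ij}|\le\frac12\sqrt\Delta\|A\|^2$.

Let $y=A^\dagger e$, so that $Ay=e$ and $\|A\|\|y\|\le\kappa\|e\|$. With $\circ$ denoting the entrywise product,
$$\mathbb E\|A(\tilde\theta\circ y)\|^2+\|A(\chi\circ y)\|^2=2M\|e\|^2-\frac12\sum_{i\ne j}K_{ij}D_{ij}y_iy_j\le\big(2M+4\sqrt\Delta\,\kappa^2R\big)\|e\|^2 .$$
Also $\|A\|^2\,\mathbb E\|\tilde\theta\circ y\|^2\le M\kappa^2\|e\|^2$ and $\mathbb E\,A(\tilde\theta\circ y)=e$. The trial vector $(\tilde\theta\circ y)/H_\alpha$ is supported in $\mathcal U$, and its expected objective value is at most $(1-2/H_\alpha+1/H_\alpha)\|e\|^2$. ∎

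**Theorem 2.4 (Convergence of SDBEK).** *Let $A\ne0$ have any rank, let $\kappa(A)\le\kappa$, and let $b$ be arbitrary. Let $H$ be the larger of the values of $H_0$ for $(G_c,s_c)$ and $(G_r,s_r)$, and put $\gamma=1-1/H$. Then Algorithm 1 satisfies*

a) $\mathbb E\|z_k-\mathbf r\|^2\le\gamma^k\|z_0-\mathbf r\|^2$,

b) $\mathbb E\|x_k-x^\star\|^2\le(1+k\kappa^2)\gamma^k\|x^\star\|^2$.

*Part a) also holds with $H$ equal to the column value alone.*

*Proof.* The error $z_k-\mathbf r$ lies in $\operatorname{range}(A)$ and is multiplied by $I-P_{\mathcal U_k}$ at each step. Lemma 2.3 with $\alpha=0$ gives a).

Put $e_k=x_k-x^\star\in\operatorname{range}(A^\top)$, $y_k=A^\dagger z_k$ and $Q_k=(A^{\mathcal J_k})^\dagger A^{\mathcal J_k}$. Since $b-z_{k+1}=A(x^\star-y_{k+1})$,
$$e_{k+1}=(I-Q_k)e_k-Q_ky_{k+1},$$
and the two terms are orthogonal. Part a) gives $\mathbb E\|y_{k+1}\|^2\le\gamma^{k+1}\kappa^2\|x^\star\|^2$. Lemma 2.3 for $A^\top$ now yields
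$$\mathbb E\|e_{k+1}\|^2\le\gamma\,\mathbb E\|e_k\|^2+\gamma^{k+1}\kappa^2\|x^\star\|^2 .$$
Induction proves b). ∎

Unlike [1], the theorem needs no lower bound on the singular values of the blocks. The column rate also survives when the subproblems are solved by truncated LSQR [15].

**Proposition 2.5 (Inexact projections).** *Replace each column projection by $q\ge1$ LSQR steps, started from zero and performed in exact arithmetic. Then Theorem 2.4 a) holds with $H=H_{3/q^2}$.*

*Proof.* Let $e=z_k-\mathbf r$. LSQR minimizes $\|\varphi(A_{\mathcal U}A_{\mathcal U}^\top/\|A\|^2)e\|$ over polynomials $\varphi$ of degree at most $q$ with $\varphi(0)=1$. Put $N=2q+1$ and take $\varphi(\sin^2\omega)=\sin(N\omega)/(N\sin\omega)$. We use the identity
$$\frac{N^2}{\sin^2N\omega}=\sum_{j=0}^{N-1}\frac1{\sin^2(\omega+j\pi/N)} .$$
For $0<\omega\le\pi/2$, one of the angles with $j\ge1$ lies within $\pi/N$ of $\pi$. Hence, on $[0,1]$,
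$$\varphi(x)^2\le(1+N^2x/\pi^2)^{-1}\le(1+q^2x/3)^{-1}.$$
With $\alpha=3/q^2$, the new squared error is therefore at most $e^\top\big(I+A_{\mathcal U}A_{\mathcal U}^\top/(\alpha\|A\|^2)\big)^{-1}e$. This equals the minimum in Lemma 2.3. ∎

For fixed $\eta$ and $\Delta$, the choice $q=\lceil(\Gamma+\kappa^{-2})^{-1/2}\rceil$ costs $O(\kappa+\kappa^2\sqrt\Gamma)$ LSQR steps per digit in total. A small $\Gamma$ thus improves on $\kappa^2$ even when the inner work is counted.

## 3 Lower Bounds for Every Selection Rule

We begin with a Duality Lemma, which supplies the entries of the hard matrix, and a Projection Inequality. Related dualities between edge weights and graph decompositions or embeddings appear in work on fastest mixing Markov chains [16] and on Property A [17].

**Lemma 3.1 (Duality lemma).** *If $\Gamma>0$, there are probability vectors $\mu$ on $V$ and $w$ on $E$ such that every $s$-sparse $\phi$ satisfies*
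$$\Gamma\,(\mu^\top\phi)^2\le\mathcal E(\phi):=\sum_{ij\in E}w_{ij}(\phi_i-\phi_j)^2 .$$

*Proof.* Let $\mathcal C\subset\mathbb R^V\times\mathbb R^E$ be the convex hull of the points $\big(\phi,((\phi_i-\phi_j)^2)_{ij\in E}\big)$, where $\phi\ge0$ is $s$-sparse. We claim that $\mathcal C$ is disjoint from
$$\mathcal O=\{(a,D):a_i>1\text{ for all }i,\ D_{ij}<\Gamma\text{ for all }ij\in E\}.$$
Otherwise some finitely valued, nonnegative, $s$-sparse random vector $\theta$ has all means above $1$ and roughness below $\Gamma$. Choose constants $h_i>0$ so that $\theta_i'=(\theta_i-h_i)_+$ has mean $1$. From $(a_+-b_+)^2\le(a_+-b_+)(a-b)$ and $\mathbb E(\theta_i'-\theta_j')=0$ we get
$$\mathbb E(\theta_i'-\theta_j')^2\le\mathbb E(\theta_i'-\theta_j')(\theta_i-\theta_j).$$
By Cauchy–Schwarz, $\theta'$ is a profile of roughness below $\Gamma$, a contradiction.

Separate $\mathcal C$ from $\mathcal O$ by a hyperplane. This gives $\mu\ge0$ and $w\ge0$, not both zero, with
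$$\mu^\top\phi-\mathcal E(\phi)\le\|\mu\|_1-\Gamma\|w\|_1$$
for all $s$-sparse $\phi\ge0$. Scaling $\phi$ shows that $w\neq0$, so we may assume $\|w\|_1=1$. Taking $\phi=0$ gives $\|\mu\|_1\ge\Gamma>0$. Optimizing the scale of $\phi$ gives
$$(\mu^\top\phi)^2\le4(\|\mu\|_1-\Gamma)\,\mathcal E(\phi)\le\frac{\|\mu\|_1^2}{\Gamma}\,\mathcal E(\phi).$$
Now normalize $\mu$. For signed $\phi$, apply the result to $|\phi|$. ∎

The next lemma is a form of Gao's quantum union bound [18]. The proof follows O'Donnell and Venkateswaran [19].

**Lemma 3.2 (Projection inequality).** *Let $z_{j+1}=(I-P_j)z_j$, where the $P_j$ are orthogonal projections with $\|P_jz_0\|^2\le\tau$. Then $\langle z_0,z_0-z_k\rangle\le2k\tau$.*

*Proof.* Call the left side $u$. We have
$$\sum_{j<k}\|P_jz_j\|^2=\|z_0\|^2-\|z_k\|^2=2u-\|z_0-z_k\|^2\le2u.$$
Hence $u=\sum_{j<k}\langle P_jz_0,P_jz_j\rangle\le\sqrt{2k\tau u}$. ∎

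Lemma 3.2 gives no lower bound on $\|z_k\|$ once $2k\tau\ge\|z_0\|^2$. To reach every accuracy, we apply it to a whole family of matrices with the same blocks. Positivity of a power series then transfers the estimate from the singular limit to the matrix of interest.

**Theorem 3.3 (Lower bound for all block sequences).** *Let $G$ be any graph with $\Gamma=\Gamma(G,s)>0$, and let $\kappa>1$. There is a consistent system with $b\ne0$ whose matrix has column graph $G$, full column rank, at most two nonzero entries per row and $\kappa(A)\le\kappa$, such that every sequence of column blocks of size at most $s$ satisfies*
$$\|z_k\|^2\ge\exp\Big(-\frac{64\,k}{(\kappa^2-1)\Gamma}\Big)\|b\|^2\qquad\text{for all }k\ge0 .$$

*Proof.* **Construction.** Take $\mu$ and $w$ from Lemma 3.1, and define the positive probability vector
$$\pi_i=\frac1{2n}+\frac14\sum_{j:\,ij\in E}w_{ij}.$$
Let $B$ have one row for each edge, with
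$$(By)_{ij}=\sqrt{w_{ij}/8}\,\big(y_i/\sqrt{\pi_i}-y_j/\sqrt{\pi_j}\big).$$
Since $\mathcal E(\phi)\le8\sum_i\pi_i\phi_i^2$, we have $\|B\|\le1$. Thus $N=I-B^\top B$ satisfies $0\preceq N\preceq I$ and has nonnegative entries.

Put $v_i=\sqrt{\pi_i}$ and $g_i=\mu_i/\sqrt{\pi_i}\ge0$. Then $\|v\|=1$, $Nv=v$ and $v^\top g=1$. Lemma 3.1 gives

$$(g^\top y)^2\le\frac8\Gamma\|By\|^2\qquad\text{for all $s$-sparse }y. \tag{6}$$

For $t>0$, define
$$A=\begin{bmatrix}B\\ \sqrt t\,I\end{bmatrix},\qquad K=A^\top A=(1+t)I-N,\qquad b=AK^{-1}g .$$
Then $\kappa(A)^2\le1+1/t$. The system in the theorem is the one with $t=1/(\kappa^2-1)$.

**An additive bound for all $t$.** Fix blocks $\mathcal U_0,\dots,\mathcal U_{k-1}$, and use these same blocks for every $t>0$. Write $z_j=Ay_j$, so that $y_0=K^{-1}g$, and put
$$F_j(t)=\langle b,z_j\rangle=g^\top y_j.$$
By (6), every block satisfies
$$\|P_{\mathcal U}b\|^2=\sup_{y\ne0,\ \operatorname{supp}y\subseteq\mathcal U}\frac{(g^\top y)^2}{\|Ay\|^2}\le\frac8\Gamma .$$
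Lemma 3.2 therefore gives

$$F_0(t)-F_k(t)\le M:=\frac{16k}{\Gamma}\qquad\text{for all }t>0. \tag{7}$$

**Positivity.** Let $\zeta=1/(1+t)$. Call a function of $t$ *positive* if each of its entries is a power series in $\zeta$, convergent on $(0,1)$, with nonnegative coefficients. For every $\mathcal U\subseteq V$, the matrix
$$K_{\mathcal{UU}}^{-1}=\sum_{l\ge0}\zeta^{l+1}(N_{\mathcal{UU}})^l$$
is positive. In particular, $y_0$ and $Ky_0=g$ are positive.

Consider a step from $y$ to $y'$ with block $\mathcal U$, and put $\mathcal W=V\setminus\mathcal U$. Then $y'_{\mathcal W}=y_{\mathcal W}$ and $(Ky')_{\mathcal U}=0$. Consequently,
$$y'_{\mathcal U}=K_{\mathcal{UU}}^{-1}N_{\mathcal{UW}}\,y_{\mathcal W},\qquad (y-y')_{\mathcal U}=K_{\mathcal{UU}}^{-1}(Ky)_{\mathcal U},\qquad (Ky')_{\mathcal W}=(Ky)_{\mathcal W}+N_{\mathcal{WU}}(y-y')_{\mathcal U}.$$
By induction, $y_j$, $Ky_j$ and $y_0-y_j$ are all positive. We may therefore write
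$$F_k=\sum_{l\ge0}c_l\zeta^{l+1},\qquad F_0-F_k=\sum_{l\ge0}d_l\zeta^{l+1},\qquad c_l,d_l\ge0 .$$
Since $N^l\succeq vv^\top$, we have $c_l+d_l=g^\top N^lg\ge1$. Letting $t\downarrow0$ in (7) gives $\sum_ld_l\le M$.

**The exponential bound.** Put $d_l'=\min(d_l,1)$. Then $c_l\ge1-d_l'$ and $\sum_l d_l'\le M$. Since $\zeta^l$ decreases in $l$, the sum $\sum_l d_l'\zeta^{l+1}$ is largest when the mass $M$ fills the first indices. Write $M=a+\delta$, with $a$ an integer and $0\le\delta<1$. Using $\zeta/(1-\zeta)=1/t$ and $\zeta^\delta\le1-\delta(1-\zeta)$, we obtain
$$F_k\ge\frac{\zeta^a\big(1-\delta(1-\zeta)\big)}{t}\ge\frac{\zeta^M}{t}\ge\frac{e^{-tM}}t .$$
Together with (7), this gives
$$\|b\|^2=F_0\le F_k+M\le(1+tMe^{tM})F_k\le e^{2tM}\|b\|\,\|z_k\| .$$
Hence $\|z_k\|^2\ge e^{-4tM}\|b\|^2$. Setting $t=1/(\kappa^2-1)$ completes the proof. ∎

Define $T=T(G,s,\kappa,\varepsilon)$ as the least $k$ with the following property. For every $A$ with column graph $G$ and $\kappa(A)\le\kappa$, and for every $b$, *some* sequence of $k$ blocks of size at most $s$ achieves $\|z_k-\mathbf r\|^2\le\varepsilon\|z_0-\mathbf r\|^2$.

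**Corollary 3.4 (Optimal iteration count).** *For every $G$ and $s$, every $\kappa>1$ and every $0<\varepsilon<1$,*
$$\max\Big\{\frac{1-\varepsilon}{\eta},\ \frac{(\kappa^2-1)\Gamma}{64}\ln\frac1\varepsilon\Big\}\le T\le\Big\lceil\Big(\frac{36}{\eta}+4\sqrt\Delta\,\kappa^2\Gamma\Big)\ln\frac1\varepsilon\Big\rceil .$$
*Suppose that $\Delta$ is bounded, $\kappa\ge2$ and $\varepsilon\le1/2$. If $\varepsilon$ is fixed or $\kappa^2\Gamma\ge1/\eta$, then*
$$T=\Theta\Big(\Big(\frac1\eta+\kappa^2\,\Gamma(G,s)\Big)\ln\frac1\varepsilon\Big).$$

*Proof.* For $A=I$ and $b=\mathbf 1$, we have $\|z_k\|^2\ge n-ks$. The other bounds are Theorem 3.3 and Theorem 2.4 a). ∎

**Remark 3.5.** On a consistent system, the error of ordinary block Kaczmarz is the column iteration for $A^\top$. Corollary 3.4 therefore holds for that method too, with $G$ the row graph. Where the bounds match, using residuals, matrix entries or lookahead improves the worst case by at most a constant factor.

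## 4 Lower Bound for the Parallel Architecture

In the parallel scheme of [1], the rows are divided among $P$ processes. Each process applies an orthogonal projection to its own part of $z_k$, so $\|z_k\|\le\|b\|$. It then selects a block $\mathcal J_p$ of its own rows. With exact local solves, the averaged update is

$$x_{k+1}=x_k+\frac1P\sum_{p=1}^P(A^{\mathcal J_p})^\dagger\big(b^{\mathcal J_p}-z_{k+1}^{\mathcal J_p}-A^{\mathcal J_p}x_k\big). \tag{8}$$

The case $P=1$ is (2). For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$. We will use the isoperimetric condition

$$|\partial S|\ge h|S|\qquad\text{whenever }|S|\le s. \tag{9}$$

**Theorem 4.1 (Cost of averaging).** *Suppose that every row block used in (8) satisfies $\|(A^{\mathcal J})^\dagger\|\le1/\nu$. Let $b$ be a left singular vector for $\sigma=\sigma_{\min}(A)$. Then, however the blocks are chosen,*
$$\|Ax_k-b\|\ge\tfrac12\|b\|\qquad\text{for all }k\le\frac{P\nu^2}{16\sigma^2}.$$
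*If $G$ satisfies (9) with $h>0$, each process uses at most $s$ rows per step, and $\kappa>1$, then some matrix with row graph $G$ and $\kappa(A)\le\kappa$ has this property for all $k\le Ph^2(\kappa^2-1)/(64\Delta^2)$.*

*Proof.* Put $c=b-z_{k+1}$ and $Q_p=(A^{\mathcal J_p})^\dagger A^{\mathcal J_p}$. Then $x_{k+1}$ is the average of the orthogonal sums $(I-Q_p)x_k+(A^{\mathcal J_p})^\dagger c^{\mathcal J_p}$. The blocks are disjoint, so convexity gives
$$\|x_{k+1}\|^2\le\|x_k\|^2+\frac{\|c\|^2}{P\nu^2}\le\|x_k\|^2+\frac{4\|b\|^2}{P\nu^2}.$$
Taking the inner product of $b-Ax_k$ with $b$ gives $\|b-Ax_k\|\ge\|b\|-\sigma\|x_k\|$. This proves the first claim.

For the second, let $C$ be the signed edge–vertex incidence matrix of $G$. Take $A=[\,C^\top\ \ \sqrt t\,I\,]$ with $t=2\Delta/(\kappa^2-1)$. Then $\sigma^2=t$ and $\kappa(A)\le\kappa$. For $s$-sparse $\phi$, applying (9) to the level sets of $\phi^2$ gives
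$$h\|\phi\|^2\le\sum_{ij\in E}|\phi_i^2-\phi_j^2|\le\sqrt{2\Delta}\,\|C\phi\|\,\|\phi\| .$$
Hence we may take $\nu^2=h^2/(2\Delta)$. ∎

On expanders the bound is $\Omega(P\kappa^2)$ for $\kappa\ge2$. The experiments in [1] show iteration counts that often fall as $P$ grows, but no selection rule can make this a worst-case guarantee for (8).

## 5 Applications

Table 1 summarizes the results of this section. The lower bounds concern the worst matrix with a given graph, and the upper bounds hold for every such matrix.

| Graph | $\Gamma(G,s)$ | $T$ |
|---|---|---|
| Expander | $1/\eta$ | $\kappa^2/\eta$ |
| Grid of fixed dimension $d$ | $1/(\eta s^{2/d})$ | $(1+\kappa^2/s^{2/d})/\eta$ |
| Complete binary tree, fixed $\eta$ | $1/\log^2n$ | $1+\kappa^2/\log^2n$ |

*Table 1: Exact orders for $s\le n/2$, $\kappa\ge2$ and fixed $\varepsilon\le1/2$.*

### 5.1 Expanders

**Proposition 5.1.** *If $G$ satisfies (9), then $\Gamma\ge2h^2/(\Delta^2\eta)$.*

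*Proof.* Apply (9) to the level sets of a profile $\theta$. At most $\Delta s$ edges meet its support, so
$$h\sum_i\theta_i\le\sum_{ij\in E}|\theta_i-\theta_j|\le\Big(\Delta s\sum_{ij\in E}(\theta_i-\theta_j)^2\Big)^{1/2}.$$
Taking expectations gives $h^2n^2\le\Delta s|E|R(\theta)\le\Delta^2snR(\theta)/2$. ∎

Suppose that $h/\Delta$ is bounded below, $\kappa\ge2$ and $\varepsilon\le1/2$. Then Theorem 3.3 and (3) give $T=\Theta(\kappa^2\eta^{-1}\ln(1/\varepsilon))$, whatever the degree. On these graphs, no choice of blocks improves the order $\kappa^2$ stated in [1].

### 5.2 Image Deblurring and Finite Element Method

**Proposition 5.2.** *Let $V=\{1,\dots,L\}^d$, and join two points when their $\ell_1$ distance is at most $\rho$, where $\rho\ge1$. For $s\le n/2$,*
$$\frac1{2d^2\,\eta s^{2/d}}\le\Gamma\le\frac{2\cdot4^d\pi^2\rho^2}{\eta s^{2/d}} .$$

*Proof.* Adding edges cannot decrease $\Gamma$, so for the lower bound we take $\rho=1$. Bollobás and Leader [20] proved that, for $|S|\le n/2$,
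$$|\partial S|\ge\min_{1\le j\le d}j\,|S|^{1-1/j}L^{d/j-1}.$$
The right side is at least $|S|^{1-1/d}$. Apply Proposition 5.1 with $h=s^{-1/d}$ and $\Delta=2d$.

For the upper bound, put $\ell=\lfloor s^{1/d}\rfloor<L$. On $\mathbb Z/L\mathbb Z$, let $\psi(x)=\sin^2(\pi x/(\ell+1))$ for $1\le x\le\ell$, and let $\psi=0$ elsewhere. Its values sum to $(\ell+1)/2$. For a uniform shift $c\in(\mathbb Z/L\mathbb Z)^d$,
$$\theta_i=\Big(\frac{2L}{\ell+1}\Big)^d\prod_{a=1}^d\psi(i_a-c_a)$$
is therefore a profile. Along an edge, $|\theta_i-\theta_j|\le(2^d/\eta)\,\pi\rho/s^{1/d}$. This difference is nonzero with probability at most $2\eta$. ∎

The blurring matrix in [1] has order $65536$ and half-width $20$, so $d=1$, $\rho=40$ and $\Delta=80$. For $\eta=1/2$, Theorem 2.4 holds with $H\le72+\kappa^2/100$, compared with $2\kappa^2$ from (3).

Finite element matrices with a fixed stencil on a uniform square mesh have $d=2$ and bounded $\rho$. For fixed $\eta\le1/2$, this gives $H=O(1+\kappa^2/n)$. The scaling is familiar for elliptic problems from Schwarz theory [7]. Here it requires neither symmetry nor definiteness, so it also covers the Helmholtz matrices of [1].

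### 5.3 Separators, Planar Graphs and Trees

Let $\beta n$ be the least number of vertices whose removal leaves components of size at most $s$.

**Proposition 5.3.** *We have $\Gamma\ge(2\beta/\Delta)^2$. Moreover, $\Gamma\le8/(\eta\ell^2)$ for every integer $\ell\ge1$ with $\beta\Delta^\ell\le\eta$. Consequently, along any sequence of graphs with fixed $\eta$ and $\Delta$, $\Gamma\to0$ if and only if $\beta\to0$.*

*Proof.* For the lower bound we use the rounding of Kleinberg and Tardos [21]. Given a profile $\theta$, draw independent copies of the set $\{i:\theta_i>u\}$, where $u$ is uniform between $0$ and the largest possible entry of $\theta$. Assign each vertex to the first set that contains it. All parts have size at most $s$, and an edge $ij$ is cut with probability at most
$$\frac{\mathbb E|\theta_i-\theta_j|}{\mathbb E\max(\theta_i,\theta_j)}\le\sqrt{R(\theta)} .$$
Removing one endpoint of each cut edge shows that $\beta n\le\frac12\Delta n\sqrt{R(\theta)}$.

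For the upper bound, let $X$ be a smallest separating set and put $f_i=\min(1,\operatorname{dist}(i,X)/\ell)$. The support of $\mathbf 1-f$ has at most $|X|\Delta^\ell\le s$ vertices. Merge the components of $G-X$ into $p\le2/\eta+1$ groups, each of size at most $s$.

Let $\theta=2(\mathbf 1-f)$ with probability $1/2$. For each group $S$, let $\theta=2p\,f\circ\mathbf 1_S$ with probability $1/(2p)$. This is a profile. Each edge meets at most one group, and $f$ vanishes on $X$, so $R(\theta)\le(2+2p)/\ell^2\le8/(\eta\ell^2)$. ∎

Lipton and Tarjan [22] showed that every planar graph has $\beta n=O(\sqrt{n/\eta})$. For fixed $\eta$ and bounded degree, every planar graph therefore has $\Gamma=O(1/\log^2n)$. This order cannot be improved, even when a single vertex splits the graph in half.

**Proposition 5.4.** *For the complete binary tree of depth $D\ge1$ and $s\le n/2$, we have $\Gamma\ge1/(2D^2)$.*

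*Proof.* Fix a value of a profile $\theta$. Since $n=2^{D+1}-1$, it vanishes on at least $2^D$ vertices. These vertices and their descendants form disjoint complete subtrees, in which more than half of the vertices are leaves. A uniform root-to-leaf path therefore meets a zero of $\theta$ with probability at least $1/2$.

On such a path, Cauchy–Schwarz bounds $\theta_{\rm root}^2$ by $D$ times the sum of the squared differences along the path. Averaging over the path and then over $\theta$ gives
$$1\le\mathbb E\,\theta_{\rm root}^2\le2D^2R(\theta).\qquad∎$$

## 6 Conclusions

On bounded-degree sparsity graphs, and for $\kappa\ge2$, the best worst-case number of block projections needed to halve the error has order $1/\eta+\kappa^2\Gamma(G,s)$. When the second term dominates, the same cost is necessary for each further digit. A fixed sampling law attains this order. For fixed $\eta\le1/2$ and large $\kappa$, the count $\kappa^2$ stated for RGDBEK can thus be reduced by a factor of order $n^{2/d}$ on grids, by a factor of order $\log^2n$ on binary trees, and only by a constant on expanders.

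Three questions remain open. The first is the correct dependence on the degree, where the bounds differ by a factor $\sqrt\Delta$. The second is whether the lower bound of Theorem 4.1 on the solution iterates $x_k$ extends from constant accuracy to every accuracy. The third is how to compute nearly optimal profiles efficiently on general graphs.
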